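# On exact global convexization in closed form and the unsolvability of unconstrained convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** A closed formula is an expression built from variables and rational numbers by $+$, $\times$, $2^u$, $\sin$ and $\arctan$. We show that no algorithm can decide whether the infimum of a strictly convex closed formula in one variable is $0$ or $1$. We then show that in each dimension $n$ a single closed formula $U(a,x,t)$ convexizes every global minimization problem with a computable continuous objective on a rational box or on $R^n$. The problem enters only through the integer $a$. The function $U$ is strictly convex in $(x,t)$, has bounded Hessian, and has the same infimum as the problem. Gradient descent on $U$ from any point converges in $x$ to a global minimizer whenever one exists. We also characterize the projections of open convex sets defined by convex closed formulas. The infimum of $U$ is not attained, which is unavoidable in general, and no efficiency is claimed. In contrast, every convex formula in $+$, $\times$ and $\sin$ that is bounded below attains its infimum.

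**Key Words:** Global minimization, globally convexized filled function, convex minimization, undecidability, closed formula, stopping rule.

## 1 Introduction

The difficulty of global minimization is usually attributed to the many local minimizers of the objective function $f$. Auxiliary function methods replace $f$ by an explicit function $U$ on which a local method can make progress. The globally convexized filled functions of Ge and Qin [4], Lucidi and Piccialli [9] and Zhu [18] are designed to behave like convex functions. They need not be convex, however. Each has a prefixed minimizer at which a descent may end without progress, and the convergence proof in [18] rests on random restarts.

Zhu [18] also proved that the unconstrained problem is unsolvable, by applying Matiyasevich's theorem [11] to the functions $P(x)^2+\sum_i\sin^2\pi x_i$ with $P$ a polynomial. Taken together, the two parts of his paper raise two questions. Can an explicit formula convexize a problem completely? And does convexity make the unconstrained problem solvable?

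We show that the first answer is yes and the second is no. We use only exponentials, sines and arctangents, all of which occur in the filled functions of [18].

**Definition 1** A *closed formula* is an expression built from real variables and rational numbers by addition, multiplication and the functions $2^u$, $\sin u$ and $\arctan u$.

There is no division or case distinction, so a closed formula is real analytic on the whole space. The constant $\pi=4\arctan1$ and the cosine are closed formulas.

The undecidability theorems of Richardson [13], Wang [16], Laczkovich [6] and Zhu [18] use oscillating, nonconvex formulas. Negative results are also known for convex functions given by an oracle [3, Proposition 57], and for optimization problems whose data are arbitrary computable reals [8]. Those arguments hide information in the oracle or in the real data, and they do not apply to a formula with rational constants. Convex polynomials can be minimized to any accuracy in polynomial time [15]. To our knowledge, no undecidability result was known for convex formulas.

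Our main tool is a closed form version of Whitney's approximation theorem [17]. Its closest predecessors are the universal formulas of Boshernitzan [2] and of Laczkovich and Ruzsa [7], which approximate uniformly and store the target function in real constants. We need rational constants and control of two derivatives. For this we use the theorem of Mazzanti [12] and Marchenkov [10] on arithmetic terms, together with analytic rounding, an idea also used in [5].

In section 2 we prove the approximation theorem and deduce that convex minimization of closed formulas is unsolvable in one variable. In section 3 we define exact convexization. We show that in general it can neither attain its infimum nor be written with sines alone. In section 4 we construct one formula that convexizes all computable problems of a given dimension, and we obtain a convex analogue of Matiyasevich's theorem. Section 5 treats the convergence of gradient descent and the stopping rule.

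## 2 Solvability of unconstrained convex minimization problem

An algorithm runs in *Kalmár time* if its running time is bounded by a fixed iterated exponential of the input length. An integer function computable in such time is a *Kalmár function*. A real function $h$ on $Z^d$ or $R^d$ is *Kalmár computable* if, given a rational point $z$ of its domain and $l\in N$, a rational number within $2^{-l}$ of $h(z)$ can be found in Kalmár time. We write $u_+=\max\{u,0\}$.

**Theorem 1 ([10, 12])** Every Kalmár function $N^d\to N$ can be obtained from constants and variables by finitely many applications of $u+v$, $uv$, $(u-v)_+$, $\lfloor u/v\rfloor$ and $2^u$, where $\lfloor u/0\rfloor=0$.

Put $T_0(z)=2+\|z\|^2$ and $T_{k+1}=2^{T_k}$. A *tower* is a positive integer multiple of some $T_k$. A function is *tame* if its absolute value is bounded by a tower. We use two facts.

(a) Towers are closed formulas. Closed formulas, their partial derivatives, and Kalmár computable functions on $Z^d$ are tame. Sums, products and compositions of tame functions are tame.

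(b) Every tower is bounded by a tower $\Lambda$ whose partial derivatives of orders 1, 2 and 3 are at most $\Lambda^{6/5}$ in absolute value.

Fact (a) follows from the definitions by induction. For (b), induction shows that these derivatives of $T_k$ are $O(T_k^{11/10})$, so a large multiple of $T_k$ will do. A *large tower* will always satisfy (b).

We write $|h|_2(z)=\max_{|\alpha|\le2}|\partial^\alpha h(z)|$. The letter $C$ denotes constants depending only on the dimension. For $j\in Z^d$ let $Q_j=\{u:\|u-j\|_\infty\le1/3\}$.

**Lemma 1** Let $c:Z^d\to R$ be Kalmár computable and let $T$ be a tower. There is a closed formula $G$ such that $|G-c(j)|_2\le1/T$ on $Q_j$ for every $j$.

**Proof.** For $s\ge0$ put $\mu=2^{-s}$ and

$$\mathrm{inv}(w,s)=2^s\left(\frac\pi2-\arctan(2^sw)\right).$$

For $w>0$ this equals $\mu^{-1}\arctan(\mu/w)$, which is within $\mu^2/(3w^3)$ of $1/w$. For $v\notin Z$ we have $\lfloor v\rfloor=v-\frac12+\frac1\pi\arctan(\cot\pi v)$. Accordingly, put

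$$\mathrm{fl}(v,s)=v-\tfrac12+\mathrm{inv}(\pi,s)\arctan\big(\sin\pi v\,\cos\pi v\ \mathrm{inv}(\sin^2\pi v,s)\big).$$

If $v$ has distance $\delta>0$ from $Z$, then $|\sin\pi v|\ge2\delta$, and so

$$|\mathrm{fl}(v,s)-\lfloor v\rfloor|\le\mu^2\delta^{-6}.\tag{1}$$

For $\delta\ge1/6$, the difference $\mathrm{fl}(v,s)-\lfloor v\rfloor$ is an analytic function of $(v-\lfloor v\rfloor,\mu)$ on $[1/6,5/6]\times[0,1]$ that vanishes at $\mu=0$. Hence its derivatives of order at most 2 in $(v,s)$ are bounded by $C2^{-s}$.

Call $A:Z^d\to Z$ *representable* if some closed formula $G_A$ is within $1/3$ of $A(j)$ on each $Q_j$. In that case the chain rule gives

$$|\mathrm{fl}(G_A+\tfrac12,\Lambda)-A(j)|_2\le C2^{-\Lambda}\big(|G_A|_2+\Lambda^{6/5}\big)^2\quad\text{on }Q_j\tag{2}$$

for every large tower $\Lambda$. So the error of $G_A$, with two derivatives, can be made smaller than the reciprocal of any given tower.

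Constants and coordinates are representable, and representable functions are tame. By (2), they are therefore closed under sums, differences, products, and $A\mapsto2^A$ for $A\ge0$. The indicator of $A\ge1$ is represented by $\frac12+\frac13\arctan(10G_A-5)$. This gives $A_+$ and definitions by cases.

Let $A\ge0$ and $B\ge1$ be representable. The number $(2A+1)/(2B)$ has integer part $\lfloor A/B\rfloor$ and distance at least $1/(2B)$ from $Z$. After improving $G_A$ and $G_B$ by (2), the formula $(2G_A+1)\,\mathrm{inv}(2G_B,\Lambda)$ is within $1/(4B)$ of this number for a large tower $\Lambda$. By (1), applying $\mathrm{fl}(\cdot,\Lambda)$ represents $\lfloor A/B\rfloor$.

Now split arguments and values into positive and negative parts. Theorem 1 shows that every Kalmár function $Z^d\to Z$ is representable.

Finally, choose Kalmár functions $A$ and $B\ge0$ with $|c(j)-A(j)2^{-B(j)}|\le1/(2T)$ on $Q_j$. Then $G=G_A2^{-G_B}$ has the required property when $G_A$ and $G_B$ are accurate enough. □

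**Theorem 2** Let $V\in C^3(R^d)$ be Kalmár computable, with tame partial derivatives of order at most 3. For every tower $T$ there is a closed formula $G$ with $|G-V|_2\le1/T$ on $R^d$.

**Proof.** Call a $C^2$ function *approximable* if it satisfies the conclusion. Such a function and its first two derivatives are tame. Hence sums and products of approximable functions are approximable. It also suffices to approximate $V$, for every $T$, by an approximable function.

We first construct a partition of unity. Let

$$H(y)=\frac16\sum_{i=0}^3(-1)^i\binom3i\left(3y+\frac32-i\right)_+^3,\qquad\omega(u)=H(\cos\pi u).$$

The $C^2$ spline $H$ is $0$ for $y\le-1/2$, is $1$ for $y\ge1/2$, and satisfies $H(y)+H(-y)=1$. Let $\psi$ equal $\omega$ on $[-1,1]$ and $0$ elsewhere. Then $\psi$ is supported in $[-2/3,2/3]$, and

$$\omega(u)=\sum_{j\text{ even}}\psi(u-j),\qquad\sum_{j\in Z}\psi(u-j)=1.$$

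With $\mu=2^{-s}$ we have

$$y_+^3-y^3\left(\frac12+\frac{\arctan(2^sy)}\pi\right)=\mu^3k(y/\mu),\qquad k(q)=\frac{q^3\arctan(1/q)}\pi.$$

The function $k$ is $C^2$, and $|k^{(i)}(q)|\le C(1+|q|)^{2-i}$ for $i\le2$. So for $|y|\le5$ and $s\ge0$, this difference and its derivatives of order at most 2 in $(y,s)$ are bounded by $C2^{-s}$. Replacing $1/\pi$ by $\mathrm{inv}(\pi,s)$, and $s$ by a large tower, shows that $\omega(u_i)$ and $\omega(u_i-1)$ are approximable on $R^d$.

Put $\Psi(u)=\prod_i\psi(u_i)$. We claim that

$$S_c(u)=\sum_{j\in Z^d}c(j)\Psi(u-j)$$

is approximable whenever $c$ is Kalmár computable. For $e\in\{0,1\}^d$, apply Lemma 1 to $j\mapsto c(2j+e)$ to obtain $G_e$. The function

$$\sum_eG_e\left(\frac{u-e}2\right)\prod_i\omega(u_i-e_i)$$

is approximable. The product in the term $e$ vanishes, with its derivatives, unless $(u-e)/2$ lies in some $Q_j$. Hence this function approximates $S_c$ as closely as we require, which proves the claim.

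Next we refine the mesh towards infinity. For a large tower $\Lambda$ let $u(z)=\Lambda(z)z$. This is a bijection of $R^d$ with $\|u(z)\|\ge\|z\|$. So each $S_c\circ u$ is approximable, by the chain rule. Since $\Lambda$ increases with $\|z\|$,

$$\begin{aligned}(u(z)-u(z'))\cdot(z-z')&=\frac{\Lambda(z)+\Lambda(z')}2\|z-z'\|^2+\frac{\Lambda(z)-\Lambda(z')}2(\|z\|^2-\|z'\|^2)\\&\ge\frac{\Lambda(z)}2\|z-z'\|^2.\end{aligned}$$

Put $z_j=u^{-1}(j)$. On the support of $\Psi(u(z)-j)$ we obtain $\|z-z_j\|\le2\sqrt d/\Lambda(z)$.

Let $P_j(z)=\sum_{|\alpha|\le2}c_\alpha(j)z^\alpha$ be the second order Taylor polynomial of $V$ at $z_j$. Each $c_\alpha$ is Kalmár computable: find $z_j$ by bisection and the derivatives by finite differences. Therefore

$$W(z)=\sum_j\Psi(u(z)-j)P_j(z)=\sum_{|\alpha|\le2}z^\alpha S_{c_\alpha}(u(z))$$

is approximable. There is a tower $K$, independent of $\Lambda$, such that on the support of the $j$-th term

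$$|\partial^\alpha(P_j-V)|\le K\Lambda^{|\alpha|-3},\qquad|\partial^\alpha[\Psi(u(z)-j)]|\le K\Lambda^{6|\alpha|/5}\qquad(|\alpha|\le2).$$

At most $2^d$ terms matter at each point, and the weights sum to 1. Hence $|W-V|_2\le CK^2\Lambda^{-3/5}$, which is at most $1/(2T)$ for large $\Lambda$. □

**Corollary 1** Let $V_a\in C^3(R^d)$ for $a\in Z$. Suppose that $V_a(z)$ is Kalmár computable and that its derivatives of order at most 3 are tame, both jointly in $(a,z)$. For every tower $T(z)$ there is one closed formula $U(a,z)$ with $|U(a,\cdot)-V_a|_2\le1/T$ for all integers $a$.

**Proof.** Apply Theorem 2 to $\sum_{b\in Z}(1-(a-b)^2)_+^4V_b(z)$. □

For $z=(x,t)\in R^n\times R$ with $n\ge0$, we fix the notation

$$r=\sqrt{1+\|z\|^2},\qquad S(z)=r-t,\qquad\eta=\frac1{10r^3}.$$

Direct calculation gives

$$r^{-3}I\preceq\nabla^2S\preceq I,\qquad\partial_tS\le-\frac1{2r^2},\qquad\lim_{t\to+\infty}S(x,t)=0.\tag{3}$$

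Number the Turing machines by the integers. Let $c_a=2^{-\tau}$ if machine $a$ halts after exactly $\tau\ge1$ steps, and let $c_a=0$ if it never halts. The function $a\mapsto c_a$ is Kalmár computable, since $l$ steps of simulation determine it to within $2^{-l}$.

Consider now the convex case of the decision problem in [18].

**Problem 1** Given a closed formula $f$ that is known to be convex, and a rational number $B$, is there a point $x$ with $f(x)\le B$?

**Theorem 3** There is a closed formula $U(a,t)$ such that for every integer $a$ we have $0<\partial_t^2U<3$ on $R$, and

$$\inf_tU(a,t)=\begin{cases}0&\text{if machine }a\text{ halts},\\1&\text{otherwise.}\end{cases}$$

Hence Problem 1 is undecidable in one variable, and no algorithm finds the infimum of these functions with error less than $1/2$.

**Proof.** Take $n=0$ and $V_a(t)=S(t)+S(c_at)$. By Corollary 1 choose $U$ with $|U(a,\cdot)-V_a|_2\le\eta$. By (3), $0<\partial_t^2U<3$ and $\partial_tU<0$. So the infimum is the limit at $+\infty$, which is the same for $U$ and $V_a$. It is $0$ if $c_a>0$, and it is $S(0)=1$ if $c_a=0$. □

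## 3 Definition of exact convexization

Consider the problem

$$(P)\quad\begin{cases}\min&f(x)\\s.t.&x\in X,\end{cases}$$

where $X$ is either $R^n$ or a bounded closed box with rational corners. Let $f^*=\inf_Xf\ge-\infty$.

**Assumption 1** The function $f$ is continuous and computable. More precisely, it is given by a program that computes its minimum over any rational box in $X$ to any prescribed accuracy.

Every closed formula satisfies Assumption 1, by grid search with a computable Lipschitz bound. So do the test functions of [18].

**Definition 2** A closed formula $U(x,t)$ on $R^n\times R$ is an *exact convexization* of problem (P) if it has the following properties:

(1) $0\prec\nabla^2U\preceq3I$ everywhere.

(2) $\inf U=f^*$.

(3) If (P) has a global minimizer, then it has one, $x^*$, such that $U(x^i,t^i)\to f^*$ implies $x^i\to x^*$.

Zhu [18, Theorem 4] showed that a filled function on a box needs a prefixed minimizer, because it must attain its minimum somewhere. Definition 2 avoids this by allowing the infimum to be approached at infinity. We show that this freedom is necessary.

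We use the standard weighted form [13] of Zhu's functions. For an integer polynomial $P$, compute an integer polynomial $D(x)$ that bounds $\|\nabla P\|$ on the unit cube centered at $x$, and put

$$f_P(x)=2P(x)^2+2D(x)^2\sum_i\sin^2\pi x_i.$$

If $j$ is an integer point nearest to $x$, then $P(j)^2\le f_P(x)$. So $\inf f_P=0$ if $P$ has an integer zero, and $\inf f_P\ge1$ otherwise. By [11], no algorithm distinguishes these two cases.

**Theorem 4** The minimum of a strictly convex closed formula that is known to have a minimizer can be computed to any accuracy. Hence no algorithm produces, for every $f_P$, an exact convexization that attains its infimum.

**Proof.** A strictly convex function $U$ on $R^d$ with a minimizer tends to $+\infty$ at infinity. Search over $\nu$ and over increasing accuracies until it is verified that $U>U(0)$ on the boundary of $[-\nu,\nu]^d$. By convexity the minimizer lies in this box, where grid search applies. For an exact convexization of $f_P$, this would decide whether $P$ has an integer zero. □

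One may ask whether the functions $f_P$ can be convexized without leaving their own vocabulary. They cannot, even if nested sines are allowed.

**Lemma 2** Let $h(t)$ be built from $t$ and real constants by $+$, $\times$ and $\sin$. If $h$ has a finite limit as $t\to+\infty$, then $h$ is constant.

**Proof.** Let $\mathcal P_k$ be the ring of polynomials in $t$ whose coefficients are real analytic functions of $\theta\in(R/2\pi Z)^k$. A *system* is a sequence $\alpha_1,\dots,\alpha_k$, linearly independent over $Q$, with $\alpha_j\in t\mathcal P_{j-1}$. It defines a curve by

$$\theta_j(t)=\alpha_j(t,\theta_1(t),\dots,\theta_{j-1}(t)).$$

It also defines, recursively, a derivation $\Delta$ of $\mathcal P_k$ with $\Delta t=1$ and $\Delta\theta_j=\Delta\alpha_j$. This derivation is differentiation along the curve.

All subformulas of $h$ have the form $p(t,\theta(t))$, with $p\in\mathcal P_k$, for one common system. To see this, process them in order. Only a sine needs attention. Write its argument as $c(\theta)+\alpha$ with $\alpha\in t\mathcal P_k$. If $\alpha$ is independent of $\alpha_1,\dots,\alpha_k$, append it to the system. Otherwise $l\alpha=\sum_jm_j\alpha_j$ with integers $l\ge1$ and $m_j$, and we take the $\theta_j/l$ as new angles. In both cases the sine becomes an analytic function on the torus.

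For $m\in Z^k$ put $\alpha_m=\sum_jm_j\alpha_j$ and $v(m)=\deg_t\Delta\alpha_m$, where $\deg0=-\infty$. The sets $L_w=\{m:v(m)\le w\}$ are subgroups of $Z^k$. The *spectrum* of an element of $\mathcal P_k$ is the set of Fourier frequencies of its coefficients. We claim:

(∗) If $m\ne0$, then $v(m)\ge0$, and the spectra of $\alpha_m$ and $\Delta\alpha_m$ lie in $L_{v(m)-1}$.

We use induction on the last index $j$ with $m_j\ne0$. Write $\alpha_m=\sum_np_n(t)e^{in\cdot\theta}$. Only $n\in Z^{j-1}$ occur, and (∗) holds for those that are nonzero. If only $n=0$ occurs, then $\alpha_m$ is a nonconstant polynomial in $t$, and (∗) is clear.

Otherwise let $w\ge0$ be the largest value of $v$ on the spectrum, attained at $n_0$. We have

$$\Delta(p_ne^{in\cdot\theta})=(p_n'+ip_n\Delta\alpha_n)e^{in\cdot\theta},$$

and each $\Delta\alpha_n$ here has spectrum in $L_{w-1}$. So $\Delta$ respects the decomposition of $\alpha_m$ by cosets of $L_{w-1}$.

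Let $b(\theta)t^e$ be the leading term of the part of $\alpha_m$ in the coset $n_0+L_{w-1}$. Then $e\ge1$. For all $n$ in this coset, $\Delta\alpha_n$ has the same leading term $\lambda(\theta)t^w$. Hence the part of $\Delta\alpha_m$ in this coset has leading term $i\lambda b\,t^{e+w}$. This term is nonzero, because $\lambda$ and $b$ are nonzero analytic functions. Thus $v(m)\ge w+1$. Both spectra lie in $L_w$, and (∗) follows.

Next we show that $e^{im\cdot\theta(t)}$ has mean value zero on $[1,\infty)$ for $m\ne0$, by induction on $v=v(m)$. If $v=0$, then (∗) gives $\alpha_m=ct$ with $c\ne0$, and the assertion holds.

Let $v\ge1$, let $\lambda(\theta)t^v$ be the leading term of $\Delta\alpha_m$, and put $q=\lambda/(\lambda^2+\delta)$ with $\delta>0$. Having spectrum in a subgroup means being invariant under translations by its annihilator. So $q$, like $\lambda$, has spectrum in $L_{v-1}$. Therefore $\deg_t\Delta q\le v-1$, and along the curve

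$$\frac d{dt}\big(t^{-v}q\,e^{im\cdot\theta}\big)=i\lambda q\,e^{im\cdot\theta}+O(1/t).$$

Thus $\lambda qe^{im\cdot\theta}$ has mean value zero. By the induction hypothesis, the mean value of $1-\lambda q=\delta/(\lambda^2+\delta)$ along the curve equals its average over the torus. This average tends to $0$ with $\delta$, since the zero set of $\lambda$ has measure zero. The induction is complete.

By Weyl's criterion, $\theta(t)$ visits every open subset of the torus at arbitrarily large times. Write $h(t)-\lim h=p(t,\theta(t))$. If $p\ne0$, its leading coefficient stays away from zero on some open set, so $p(t,\theta(t))$ does not tend to $0$. Hence $p=0$. □

**Theorem 5** Let $U$ be a convex function on $R^d$ built from variables and real constants by $+$, $\times$ and $\sin$. If $U$ is bounded below, then it attains its infimum.

**Proof.** Let $y$ be a direction of recession, that is, let $t\mapsto U(z+ty)$ be nonincreasing for every $z$. This function has a finite limit, so it is constant by Lemma 2. A finite convex function that is constant in each of its directions of recession attains its infimum [14, Theorem 27.1(b)]. □

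For polynomials Theorem 5 is known [1]. By Theorems 4 and 5, strict convexity does restore approximate solvability for formulas in $+$, $\times$, $\sin$, $\pi$ and rational numbers that are bounded below. In particular, no algorithm convexizes the functions $f_P$ within that class.

## 4 A universal convexized function

Fix $n\ge0$. Let every integer $a$ encode, in a standard way, a pair $(x_0,y_0)\in Q^n\times Q$ and a program that prints further such pairs.

We slow the program down as follows. For $k\ge1$, let $(x_k,y_k)$ be the next unused pair of its output, provided that this pair is printed within $k$ steps and lies within distance $k$ of $(x_0,y_0)$. Otherwise let $(x_k,y_k)=(x_{k-1},y_{k-1})$. Then $(x_k,y_k)$ is computable from $(a,k)$ in Kalmár time. Every computable sequence of pairs arises in this way, with each term repeated finitely often.

For a finitely supported probability vector $p=(p_0,p_1,\dots)$ put

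$$\bar x=\sum p_kx_k,\qquad\bar y=\sum p_ky_k,\qquad\bar t=\sum p_kk^2.$$

Let $\varphi$ be either $\frac12\|\cdot\|^2$ or $\|\cdot\|$, and define

$$g_a(x)=\inf_p\{\bar y+\varphi(x-\bar x)\}\in[-\infty,\infty).$$

**Theorem 6** For each $n\ge0$ and each choice of $\varphi$ there is a closed formula $U(a,x,t)$ such that, for every integer $a$ and all $z=(x,t)$,

$$\nabla_z^2U\succ0,\qquad\partial_tU<0,\qquad\lim_{t\to+\infty}U(a,x,t)=g_a(x).$$

For $\varphi=\frac12\|\cdot\|^2$ we also have $\nabla_z^2U\preceq3I$.

**Proof.** The function $g_a$ need not be computable. We first obtain a computable function by placing the $k$-th pair at $t=k^2$. Put

$$J(p,z)=\bar y+\varphi\big(x-\bar x,(\bar t-t)_+\big),\qquad V_0(z)=\inf_pJ(p,z).$$

The function $J$ is jointly convex and nonincreasing in $t$. So $V_0$ is convex, and it decreases to $g_a(x)$ as $t\to+\infty$. In the quadratic case $V_0$ is an infimum of functions $\text{const}+\frac12\|z-z'\|^2$, so $V_0-\frac12\|z\|^2$ is concave.

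Both $\|\bar x-x_0\|$ and $|\bar y-y_0|$ are at most $\sum p_kk\le\sqrt{\bar t}$. Hence

$$J(p,z)\ge y_0-\sqrt{\bar t}+\bar t-t-\tfrac12.$$

Comparison with $p_0=1$ shows that only vectors with $\bar t\le M$ matter, where $M$ is polynomial in $\|z\|+\|x_0\|$. Thus $V_0$ is finite, and tame in $(a,z)$.

Moving the weight of all indices $k>l$ to the index $0$ does not increase $\bar t$, and it changes $\bar x$ and $\bar y$ by at most $M/l$. So $V_0(z)$ is found to within $\epsilon$ by grid search over $p_0,\dots,p_l$, with $l$ polynomial in $M$, $\|z\|$, $\|x_0\|$ and $1/\epsilon$. Hence $V_0$ is Kalmár computable in $(a,z)$. Being convex and tame, it has a tame Lipschitz constant $K(a,z)$ on the ball of radius 2 about $z$.

Next we smooth $V_0$. Let $\kappa$ be the probability density proportional to $(1-\|\xi\|^2)_+^5$. Let $\rho=1/\Lambda(a,z)$ for a large tower $\Lambda$, and put

$$V_1(z)=\int V_0(z+\rho\xi)\kappa(\xi)\,d\xi=\rho^{-n-1}\int V_0(w)\,\kappa\left(\frac{w-z}\rho\right)dw.$$

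The second expression shows that $V_1$ is $C^3$ with tame derivatives. Riemann sums show that it is Kalmár computable.

If $V_0$ is smooth, then with $A=I+\xi\nabla\rho^T$ we have

$$\nabla V_1=\int A^T\nabla V_0\,\kappa\,d\xi,\qquad\nabla^2V_1=\int\big(A^T\nabla^2V_0\,A+(\xi\cdot\nabla V_0)\nabla^2\rho\big)\kappa\,d\xi.$$

Fact (b) gives $|\rho|_2\le C\Lambda^{-3/5}$. So for $\Lambda$ large compared with $K$ and $1/\eta$,

$$|V_1-V_0|\le\eta,\qquad\partial_tV_1\le\eta,\qquad\nabla^2V_1\succeq-\eta I,\tag{4}$$

and in the quadratic case $\nabla^2V_1\preceq(1+\eta)I$.

For general $V_0$, apply these bounds to its ordinary mollifications, which have the same convexity, monotonicity and concavity properties, and pass to the limit. The second expression for $V_1$ shows that the derivatives converge.

By Corollary 1 there is a closed formula $U$ with $|U(a,\cdot)-V_1-S|_2\le\eta/(n+1)$ for every integer $a$. From (3) and (4),

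$$\nabla_z^2U\succeq(r^{-3}-2\eta)I\succ0,\qquad\partial_tU\le-\frac1{2r^2}+2\eta<0.$$

In the quadratic case $\nabla_z^2U\preceq(2+2\eta)I\preceq3I$. Finally $|U-V_0-S|\le2\eta$, which gives the limit. □

**Theorem 7** Let $U$ be the formula of Theorem 6 for $\varphi=\frac12\|\cdot\|^2$. From any problem (P) in $n$ variables that satisfies Assumption 1, one can compute an integer $a$ such that $U(a,\cdot,\cdot)$ is an exact convexization of (P).

**Proof.** We first construct a computable sequence $(x_k,y_k)$ with $y_k>f^*$ and $y_k\to f^*$, such that $x_k$ converges to a global minimizer if there is one.

For $\nu\ge1$ let $X_\nu=X$ if $X$ is a box, and $X_\nu=[-\nu,\nu]^n$ otherwise. A *cell of depth $k$* is obtained from some $X_\nu$ by $k$ successive subdivisions into $2^n$ equal closed boxes. Order the cells of each depth lexicographically by their addresses $(\nu,i_1,\dots,i_k)$.

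Let $m_k=\min_{X_k}f$. For each cell $E$ of depth $k$ with $\nu\le k$, compute $\min_Ef-m_k$ to within $2^{-k}$. Let $E_k$ be the first cell whose computed value is at most $2^{-k}$. Such a cell exists, since any cell on which $m_k$ is attained passes the test. Let $x_k$ be the center of $E_k$, and compute a rational $y_k\in(m_k,m_k+2^{-k})$. Then $y_k>f^*$ and $y_k\to f^*$.

Suppose that a global minimizer exists, and let $F_k$ be the first cell of depth $k$ that contains one. These cells are nested and shrink to a global minimizer $x^*$. For large $k$ we have $m_k=f^*$ and $F_k$ passes the test, so $E_k$ does not come after $F_k$.

Fix $l$. There is $\gamma>0$ such that $f\ge f^*+\gamma$ on the finitely many cells of depth $l$ before $F_l$. For large $k$ we have $\min_{E_k}f\le f^*+2^{1-k}<f^*+\gamma$. The ancestor of $E_k$ at depth $l$ must then be $F_l$. Hence $x_k\to x^*$.

Let $a$ encode this sequence. Slowing it down preserves the properties just proved. Property (1) of Definition 2 holds by Theorem 6. Property (2) holds because $\inf U=\inf g_a=\inf_ky_k=f^*$.

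For property (3), let $U(a,x^i,t^i)\to f^*$. Since $g_a(x^i)<U(a,x^i,t^i)$, there are probability vectors $p^i$ with

$$(\bar y^i-f^*)+\tfrac12\|x^i-\bar x^i\|^2\to0.$$

Both terms are nonnegative. As every $y_k$ exceeds $f^*$, we get $p_k^i\to0$ for each fixed $k$. Since $x_k\to x^*$, it follows that $\bar x^i\to x^*$, and so $x^i\to x^*$. □

Matiyasevich's theorem identifies the recursively enumerable sets with the projections of integer solution sets of polynomial equations. Theorem 6 gives a convex counterpart with one additional real variable.

**Theorem 8** (i) A nonempty open convex set $\Omega\subseteq R^n$ is the union of a computable sequence of open balls with rational centers and radii if and only if

$$\Omega=\{x:\ U(x,t)<0\text{ for some }t\in R\}$$

for a convex closed formula $U$.

(ii) A real number is the infimum of a convex closed formula if and only if it is the infimum of a computable sequence of rational numbers. One variable always suffices.

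**Proof.** (i) Let the balls have centers $x_k$ and radii $-y_k$, and apply Theorem 6 with $\varphi=\|\cdot\|$. Then $U(a,x,t)<0$ for some $t$ exactly when $\|x-\bar x\|<-\bar y$ for some $p$. This says that $x$ lies in a convex combination of the balls, that is, $x\in\Omega$.

Conversely, enumerate the rational balls on whose closure $U(\cdot,t)<0$ for some rational $t$. Their union is $\Omega$.

(ii) Apply Theorem 6 with $n=0$. Conversely, enumerate the rational numbers that exceed the value of the formula at some rational point. □

## 5 The algorithm and its convergence

Let $U$ be the formula of Theorem 7. The following algorithm is understood in exact real arithmetic.

**Algorithm**

Step 1. Compute the integer $a$ of problem (P). Choose any $z^0=(x^0,t^0)$ and set $i=0$.

Step 2. Set $z^{i+1}=z^i-\frac13\nabla_zU(a,z^i)$, increase $i$ by one, and repeat Step 2.

The algorithm has no prefixed minimizer, parameter adjustment, restart or random choice. It is not a practical method. The formula performs an exhaustive search inside its arithmetic, and its subexpressions have iterated exponential size. For this reason we report no numerical tests.

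### 5.1 Convergence

**Theorem 9** Under Assumption 1, $U(a,z^i)$ decreases to $f^*$. If (P) has a global minimizer, then $x^i$ converges to one, and the limit does not depend on $z^0$.

**Proof.** We omit $a$. Convexity and $\nabla^2U\preceq3I$ give, for every $w$,

$$U(z^{i+1})\le U(z^i)-\tfrac16\|\nabla U(z^i)\|^2\le U(w)+\tfrac32\big(\|z^i-w\|^2-\|z^{i+1}-w\|^2\big).$$

Summing gives $U(z^i)\le U(w)+3\|z^0-w\|^2/(2i)$. Since $w$ is arbitrary, $U(z^i)\to\inf U$. Now apply properties (2) and (3) of Definition 2. □

### 5.2 Stopping rule

On $R^n$, no computable rule can stop the algorithm with a guaranteed error below $1/2$ for all the functions $f_P$. Moreover, by Theorem 8(ii) there is a single convex closed formula in one variable whose infimum is not computable. No algorithm approaches that infimum at a computable rate.

On a box, $f^*$ is computable, so one can stop at any positive tolerance. An exact test of global optimality can still be impossible, even for a quadratic objective given as an explicit expectation. Wang [16] showed that the convergence of improper integrals is undecidable. In the next theorem convergence is guaranteed by a known bound.

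**Theorem 10** There is an expression $F(a,\xi)$, built as in Definition 1 with the additional use of $\ln2$, $e^u$ and $1/(1+u^2)$, with the following properties. For every integer $a$ it is real analytic in $\xi$ and satisfies $|F|\le1$. For a standard normal variable $\xi$, it is undecidable whether $\mathbb E\,F(a,\xi)=0$. Consequently, it is undecidable whether the local minimizer $x=0$ of

$$\mathbb E\,[\,x(1-x)-xF(a,\xi)\,],\qquad0\le x\le1,$$

is a global minimizer.

**Proof.** Apply Corollary 1 to $V_a(\xi)=c_a\int_{-\infty}^\xi e^{-s^2/2}ds$. We obtain a closed formula $\Phi$ with $|\Phi(a,\cdot)-V_a|_2\le\frac12e^{-\xi^2/2}$.

Put $F=e^{\xi^2/2}\partial_\xi\Phi$. Then $|F-c_a|\le1/2$, so $|F|\le1$. Also

$$\mathbb E\,F(a,\xi)=\frac{\Phi(a,+\infty)-\Phi(a,-\infty)}{\sqrt{2\pi}}=c_a.$$

The objective is therefore $x(1-x)-c_ax$, whose local minimizers are $0$ and $1$. The first is global exactly when $c_a=0$, that is, when machine $a$ does not halt. □

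## 6 Conclusions

Global convexization can be carried out completely in closed form. In each dimension one formula, with one integer parameter and one additional variable, turns every computable problem on a rational box or on $R^n$ into a strictly convex problem with the same infimum. Gradient descent on it converges in $x$ to a global minimizer whenever one exists.

The construction does not reduce the computational work. It shows that the unsolvability proved in [18] persists for analytic, strictly convex formulas in one variable, which have no stationary points at all.

For strictly convex closed formulas, approximating the infimum can be unsolvable only when the infimum need not be attained. Convex formulas in $+$, $\times$ and $\sin$ always attain a finite infimum. We do not know whether Theorem 3 remains true when just one of $2^u$ and $\arctan$ is removed from Definition 1.
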